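# Relative Error Order Sketches with Optimal Average Space over Random-Order Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-scan, comparison-based sketches that answer rank queries with relative error $\epsilon\le 1/3$ over a stream of unknown length $N$. Zhang, Lin, Xu, Korn and Wang gave a randomized sketch whose average space, for distinct values in random order, is $O(\frac1\epsilon\log(\frac1\epsilon\log\frac1\delta)\log^{2+\alpha}\epsilon N)$ for fixed $\alpha>0$. We give a deterministic sketch that is correct on every stream. In random order, for $\epsilon N\ge16$, its expected maximum number of stored elements is
$$\frac{\ln \epsilon N}{\ln\frac{1+\epsilon}{1-\epsilon}}+O\Big(\frac1\epsilon\ln\ln\epsilon N\Big).$$
The first term, including its constant, is necessary even off-line. The order of the second term is necessary, for infinitely many $N$, for every comparison-based sketch that never errs. If a failure probability $\delta$ is allowed, the same average bound can be combined with the best published worst-case space bound, up to a constant factor in the latter.

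## 1 Introduction

An order sketch keeps a few elements of a stream so that, given a rank $r$, it can return an element whose rank is close to $r$. A *relative* guarantee bounds the error by $\epsilon r$. This is the appropriate guarantee when the tail of a distribution matters, as in latency monitoring.

Zhang et al. [1] obtained this guarantee without advance knowledge of $N$. Their algorithm MR has confidence $1-\delta$ and uses $O(\epsilon^{-2}\log\frac1\delta\log\epsilon^2N)$ space. Their main algorithm, MRC, keeps that worst case and reduces the average space on independent, identically distributed values to
$$O\Big(\frac1\epsilon\log\big(\tfrac1\epsilon\log\tfrac1\delta\big)\frac{\log^{2+\alpha}\epsilon N}{1-2^{-\alpha}}\Big).$$
Later work concentrated on the worst case. The best published bound, due to Domes and Veselý [9], is
$$O\Big(\frac1\epsilon\log(\epsilon N)\,\log\log\tfrac1\delta\,\big(\log\tfrac1\epsilon+\log\log\epsilon N+\log\log\tfrac1\delta\big)\Big).\tag{1}$$

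This paper determines the average space. Put $L=\ln\epsilon N$ and $\gamma=\ln\frac{1+\epsilon}{1-\epsilon}\approx2\epsilon$. The smallest sketch that can be built off-line has $L/\gamma+O(1/\epsilon)$ elements. We assume $\epsilon\le1/3$ and $\epsilon N\ge16$, and "average" refers to distinct values in random order. The contributions are as follows.

1. A simple deterministic algorithm ("LS") is correct on every stream and has average space at most $(15L+1)/\epsilon+1$ (Theorem 1).
2. A second deterministic algorithm ("LSR") is also correct on every stream and has average space $L/\gamma+O(\epsilon^{-1}\ln L)$ (Theorem 2). This is $1+o(1)$ times the off-line optimum as $\epsilon N\to\infty$, uniformly in $\epsilon$.
3. The same average bound can be had together with worst-case space (1) and confidence $1-\delta$, or with worst-case space $O(L^3/\epsilon)$ and no error (Theorem 3).
4. Every zero-error comparison-based algorithm exceeds the off-line optimum by $\Omega(\epsilon^{-1}\ln L)$ on average, for infinitely many $N$ (Theorem 4).

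Thus, on average, every factor of (1) beyond $\epsilon^{-1}\log\epsilon N$ disappears, as does the failure probability, and the leading constant is exact. We do not improve the worst-case space. Some assumption on the order is unavoidable in items 1 and 2, since deterministic comparison-based sketches need $\Omega(L^2/\epsilon)$ space in the worst case [6].

Section 2 gives the background. Section 3 presents LS, and Section 4 reduces its space. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Background Information

Table 1 lists the notation.

**Table 1. Notation**

| Notation | Definition |
|---|---|
| $R(v)$, $R_t(v)$ | number of elements $\le v$ (among the first $t$) |
| $L$ | $\ln\epsilon N$ |
| $\rho$, $\gamma$ | $(1+\epsilon)/(1-\epsilon)$ and $\ln\rho$ |
| $\beta$, $k$ | $1-1/\rho$ and $\lceil1/\beta\rceil$ |
| $f(l)$ | $\max(l+1,\rho l)$ |
| log-length of $[a,b)$ | $\ln(b/a)$ |

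Since $\epsilon\le1/3$, we have $\epsilon\le\beta\le\min(\gamma,1/2)$, $\;2\epsilon\le\gamma\le2.1\epsilon$, and $1/\gamma\le k\le1/\epsilon$. All implicit constants in our results are absolute.

### 2.1 Problem Statement

**Rank-Element (RE) query.** Given an integer $r$ between 1 and the current stream length, return a stream element whose rank lies in $[(1-\epsilon)r,(1+\epsilon)r]$.

A *comparison-based* algorithm learns about values only by comparing the elements it holds, including the arriving one. It cannot recover a discarded element. It is *zero-error* if it answers every query correctly at every time on every stream.

As in [1], *space* is the maximum number of elements held during the first $N$ arrivals. LS and LSR also keep $O(1)$ counters of $O(\log N)$ bits per stored element.

*Average space* is the expected space when distinct values arrive in uniformly random order. This includes independent samples from any continuous distribution. Since only comparisons are used, we analyze an infinite stream of independent uniform values in $(0,1)$, and identify $-\infty$ and $+\infty$ with $0$ and $1$. Ties may be broken by arrival time for correctness, or by independent random tags to preserve the average bounds as well.

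### 2.2 Related Work

**Deterministic sketches.** Greenwald and Khanna [2] attach lower and upper rank bounds to stored elements, and Cormode et al. [3] adapt this to relative error. LS uses their bookkeeping. It tests a new element for immediate removal, as does a variant in [12], but it never removes an old one. Zhang and Wang [5] achieve worst-case space $O(L^3/\epsilon)$. Lemma 6 below uses indistinguishable streams, as does the worst-case lower bound in [6].

**Randomized sketches.** After the sampling methods of [4, 1], Cormode et al. [7] obtained $O(\epsilon^{-1}L^{1.5}\sqrt{\log(1/\delta)})$ space. Gribelyuk et al. [8] made the dependence on $L$ nearly linear, and [9] obtained (1). For reverse-sorted input, [10] achieves space of optimal order in $\epsilon$ and $N$.

**Random order.** Guha and McGregor [11] select one quantile, with high probability, by sampling a candidate and testing it against later arrivals. We borrow this idea. Here the tests affect only the space, because answers rest on deterministic rank bounds.

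### 2.3 Preliminaries

A *rank floor* is a nondecreasing, integer-valued, right-continuous step function $\lambda$ that starts at 0 and jumps only at stored elements. It is *sound at $v$* if
$$\lambda(v)\le R(v)\le f(\lambda(v))-1.$$
We always store the maximum of the stream. To answer query $r$, we return the smallest stored $b$ with $\lambda(b)\ge(1-\epsilon)r$, or the maximum if there is none.

**Lemma 1.** *(a) For each stream and $r$ there are at most two points, independent of $\lambda$, such that soundness at these points makes the answer correct.*

*(b) If a stream is partitioned into substreams whose rank floors are sound at $v$, then the sum of these floors is sound at $v$ for the whole stream.*

*Proof.* (a) Take $v_1$ to be the element of rank $\lceil(1-\epsilon)r\rceil-1$, if this is positive. Soundness gives $\lambda(v_1)<(1-\epsilon)r$, so the answer exceeds $v_1$.

Take $v_2$ to be the element of rank $\lfloor(1+\epsilon)r\rfloor$, if there is one. If $\lambda(v_2)<(1-\epsilon)r$, then $f(\lambda(v_2))\le(1+\epsilon)r<R(v_2)+1$, contradicting soundness. So the answer is at most $v_2$.

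(b) Soundness says $0\le R-\lambda\le\max(0,(\rho-1)\lambda-1)$. The last expression is superadditive for $\lambda\ge0$. □

Let $\mathrm{OPT}(N)$ be the size of a smallest set containing an answer to every query.

**Lemma 2.** *We have $L/\gamma\le\mathrm{OPT}(N)\le L/\gamma+O(1/\epsilon)$. A sketch with confidence $1-\delta$ per query stores at least $(1-\delta)L/\gamma$ elements in expectation.*

*Proof.* The queries $r_0=1$, $r_{j+1}=\lfloor\rho r_j\rfloor+1$ have disjoint sets of answers. Also $r_j\le1+\rho+\dots+\rho^j\le\rho^j/\beta$, so $r_j\le N$ for $0\le j\le L/\gamma$. This gives both lower bounds.

For the upper bound, store the maximum and the ranks $z_1=1$, $z_{j+1}=\lfloor f(z_j)\rfloor$. Rounding $R(v)$ down to a stored rank, or to 0, gives a sound floor. After $O(1/\epsilon)$ terms we have $z_j\ge2/(\rho-1)$. From then on, $z_j-1/(\rho-1)$ grows by a factor at least $\rho$ per term. □

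Finally, let $h_j$ count the successes in the first $j$ independent trials with success probability $q$. Doob's inequalities for the reversed martingale $h_j/j$ give
$$P\Big(\sup_{j\ge1}\frac{h_j}j>y\Big)\le\frac qy,\qquad P\Big(\sup_{j\ge W}\Big|\frac{h_j}j-q\Big|>y\Big)\le\frac q{Wy^2}.\tag{2}$$

## 3 Lazy Splitting

Our first algorithm stores an element only when discarding it would violate the rank bounds.

### 3.1 The Splitting Rule

A *cell* is a tuple $(a,b,l,u)$, where $a<b$ are stored elements or $\pm\infty$, such that
$$l\le R(a),\qquad R(b)\le u,\qquad u\le f(l).\tag{3}$$
By convention $R_t(-\infty)=0$ and $R_t(+\infty)=t+1$. The *range* of the cell is $[a,b)$.

**Algorithm 1: LS.** Start with the cell $(-\infty,+\infty,0,1)$. When $x$ arrives, update each cell as follows.

- If $x<a$, increment $l$ and $u$.
- If $a<x<b$ and $u+1\le\rho l$, increment $u$.
- If $a<x<b$ and $u+1>\rho l$, store $x$ and *split* the cell into $(a,x,l,u)$ and $(x,b,l+1,u+1)$.

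Each case preserves (3), because $f(l+1)\ge f(l)+1$ and an arrival inside the cell has rank in $[l+1,u]$.

For any family of cells whose ranges cover the line, even with overlaps, put $\lambda(v)=\max\{l:a\le v\}$. Then $\lambda(v)\le R(v)$, and a cell containing $v$ gives $R(v)+1\le u\le f(l)\le f(\lambda(v))$. So this floor is sound everywhere, and all queries are answered correctly.

### 3.2 Distribution of the Split Points

**Lemma 3.** *At any stopping time, take a family of cells with disjoint ranges and an interval $V$ determined by the past. Let $Z$ count the future split points in $V$ of these cells and their descendants. Let $\mu$ be $15/\epsilon$ times the log-length of $V$. Conditionally on the past,*
$$EZ\le\mu,\qquad P(Z\ge j\lceil2\mu\rceil)\le2^{-j}\quad(j=1,2,\dots).$$

*Proof.* Consider a cell $(a,b,l,u)$. Suppose it splits at the $j$-th subsequent arrival below $b$, and $h\ge1$ of these $j$ arrivals exceed $a$. Then $u+j>\rho(l+j-h)$. Since $u\le\rho l+1$, we get
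$$(\rho+1)h\ge\rho h+1>(\rho-1)j,$$
that is, $h/j>\epsilon$. By (2), the probability that the cell ever splits is at most $(b-a)/(\epsilon b)$.

Whether and when it splits depends only on which arrivals fall below, inside or above the cell. Hence, given a split, the split point is uniform in $(a,b)$.

Fix $v$. To each cell in the nested sequence of cells containing $v$, assign $y=(b-a)/(\epsilon v)$. Such a cell splits with probability at most $\min(1,y)$. Therefore
$$EZ\le\int_V E\Big[\sum_{\text{cells}\ni v}\min(1,1/y)\Big]\frac{dv}{\epsilon v}.$$

Group these cells into the class $y\le\frac12$ and the classes $\frac12(\frac43)^i<y\le\frac12(\frac43)^{i+1}$ for $i\ge0$. A cell of the first class never splits with probability at least $1/2$. In any other class, a split point in the middle half moves both children to lower classes. So each class contains at most two cells of the sequence in expectation. The inner expectation is thus at most
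$$2+2\sum_{i\ge0}\min\big(1,2(3/4)^i\big)=14.75.$$

For the tail, Markov's inequality shows that from any state, $\lceil2\mu\rceil$ further splits in $V$ have probability at most $1/2$. Each arrival causes at most one split, so we may apply this $j$ times. □

### 3.3 Space and Time Complexities

**Theorem 1.** *LS is zero-error, and its average space is at most $(15L+1)/\epsilon+1$.*

*Proof.* By Lemma 3, at most $15L/\epsilon$ split points lie in $[1/(\epsilon N),1)$ in expectation. The expected number of the first $N$ elements below $1/(\epsilon N)$ is $1/\epsilon$. The maximum adds one. □

With a balanced search tree and lazily propagated increments, an update takes time logarithmic in the sketch size.

## 4 Space Reduction Algorithm

**Overview.** By Lemma 2, an ideal sketch has consecutive elements at log-distance about $\gamma$. LSR runs LS and also searches for elements with almost this spacing. The searches form *ladders*, each descending from an *anchor*. Once the rank bounds of two consecutive elements of a ladder are precise enough, a single cell replaces the LS cells between them.

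### 4.1 Key Observations

Maintain the $k$ smallest elements. Let $y_0=+\infty$, and let $y_1>y_2>\cdots$ be the successive values of the $k$-th smallest.

Given $y_1,\dots,y_s$, the $k-1$ elements below $y_s$ and the next arrival below $y_s$ are independent and uniform in $(0,y_s)$. Their maximum is $y_{s+1}$. So the points $-\ln y_s$, $s\ge1$, form a Poisson process of rate $k$. This is a classical fact about $k$-th records [13].

Define $s_0=0$ and $s_{j+1}=s_j+(1+\lfloor s_j/k\rfloor)^2$. The *anchors* are the $y_{s_j}$ with $s_j\le k^2$. They have two properties.

**A1.** There are at most $4k$ anchors. Indeed, for each $1\le b\le k+1$, at most $1+k/b^2$ indices have $1+\lfloor s_j/k\rfloor=b$.

**A2.** For each $s\ge0$, some anchor index lies in $[s-(1+s/k)^2,\,s]$. For $s\le k^2$ this follows from the recurrence. For $s>k^2$ the index 0 qualifies.

Each element $x$ used by a ladder carries its own bounds $l(x)\le R(x)\le u(x)$. Both are incremented whenever a smaller element arrives. An anchor starts with its exact rank. Any other element starts, on arrival, with the bounds $[l+1,u]$ from a cell containing it. By (3), at all times
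$$u(x)-l(x)\le(\rho-1)R(x).\tag{4}$$

### 4.2 The Algorithm

Call the cells of LS *base cells*. Every cell, base or not, follows the update rule of Algorithm 1.

**Algorithm 2: LSR.** Run LS. When an anchor appears, start a ladder whose first *top* $p$ is that anchor. The ladders run concurrently. Step $i=1,2,\dots$ of a ladder uses $\eta=1/(25i^2)$ and $M=k\eta^{-4}$, and proceeds as follows.

1. **Trial.** Let $x$ be the largest of the next $k$ arrivals below $p$. Among the following $M$ arrivals below $p$, let $h$ count those above $x$. Accept $x$ if $|h/M-(1-4\eta)\beta|\le\eta\beta$. Otherwise drop $x$ and repeat.
2. **End.** If the next anchor $a'$ has appeared and $x\le a'$, drop $x$ and end the ladder. This step is *final*, and its *span* is $[a',p)$.
3. **Continue.** Otherwise keep $x$ permanently as a *rung*. The span is $[x,p)$. Start step $i+1$ immediately, with top $x$.
4. **Install.** Let $g=u(p)-l(x)\ge1$ at the moment of acceptance, and let $W=gk\eta^{-3}$. For a non-final step, wait for $W$ further arrivals below $p$. If then $u(p)\le\rho\,l(x)$, install the cell $(x,p,l(x),u(p))$.

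Delete a base cell as soon as its range is covered by spans whose cells have been installed. Discard any element to which nothing refers.

Every cell satisfies (3), and the ranges always cover the line. Hence **LSR is zero-error**. Cells evolve separately, so the surviving base cells are always a subfamily of the cells that LS alone would have.

An accepted $x$ has at least $(1-\beta)M\ge k$ smaller elements. So every anchor that appears later is below $x$. It follows that the spans of all steps are pairwise disjoint.

### 4.3 Quality of the Ladders

For a candidate $x$, put $q=1-x/p$ and $D=\ln(p/x)$. Call $x$ *accurate* if $(1-6\eta)\beta\le q\le(1-2\eta)\beta$. In that case $0\le\gamma-D\le(\beta-q)/(1-\beta)$, so
$$\gamma/2<(1-12\eta)\gamma\le D\le\gamma.\tag{5}$$

For a step, $x$ and $D$ refer to its accepted candidate. Let $h_j$ count the elements above $x$ among the first $j$ arrivals below $p$ after acceptance. The step is *good* if $x$ is accurate and $g+h_j\le\beta j$ for all $j\ge W$. It is *bad* otherwise. It is *regular* if it is good and not final.

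For a good step and $j\ge W$,
$$u(p)-l(x)=g+h_j\le\beta j=(\rho-1)(1-\beta)j\le(\rho-1)(j-h_j)\le(\rho-1)l(x).$$
So a regular step installs its cell, and that cell never splits.

**Lemma 4.** *Conditionally on the past at the start of a step:*

*(a) the expected number of stream arrivals until acceptance is at most $16k\eta^{-5}/p$;*

*(b) $E[(1+D/\gamma)\mathbf 1_{\rm bad}]\le34\eta$;*

*(c) the step's cell and its descendants split $O(\eta)$ times in expectation.*

*Proof.* The trials are independent and identically distributed. In one trial, $D$ is exponential with mean $1/k\le\gamma$. On $[0,\beta]$, the density of $q$ is
$$k(1-q)^{k-1}\ge k(1-\beta)^{1/\beta}\ge k/4.$$
If $|q-(1-4\eta)\beta|\le\eta\beta/2$, Chebyshev's inequality bounds the rejection probability by $4\eta^2\le1/2$. So a trial accepts with probability at least $\eta/8$. It takes at most $2M/p$ arrivals in expectation, and Wald's identity gives (a).

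By Chebyshev's inequality, an inaccurate candidate with $q\le2\beta$ is accepted with probability at most $2\beta/(M\eta^2\beta^2)\le2\eta^2$. If $q>2\beta$, acceptance requires $h/M<q/2$, which has probability at most $4/(Mq)\le2\eta^2$. Thus, for the accepted candidate,
$$E[(1+D/\gamma)\mathbf 1_{\rm inaccurate}]\le\frac{2\cdot2\eta^2}{\eta/8}=32\eta.\tag{6}$$

Now condition on accepting an accurate candidate. For $j\ge W$ we have $g/j\le\eta\beta$. By (2), $h_j/j\le q+\eta\beta$ for all $j\ge W$, except with probability $1/(W\eta^2\beta)\le\eta$. So the step is bad with probability at most $\eta$. Together with (5) and (6), this proves (b).

For (c), the cell of an accurate candidate splits with probability at most $\eta$. After its first split, Lemma 3 bounds the expected number of further splits by $15\gamma/\epsilon=O(1)$. For an inaccurate candidate, Lemma 3 gives the bound $15D/\epsilon$, and we apply (6). □

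The values of $\eta$ along a ladder have a bounded sum. So, almost surely, each step ends and only finitely many steps are bad. By (5), the spans then partition $(0,1)$.

The next lemma says that the ladders work quickly enough. Its exponents are not optimized. Define the *deadline* of $v$ to be $L^{100}/(\epsilon v)$.

**Lemma 5.** *Fix $v\in[e^{-L},1)$. With probability $1-O(1/L)$, the step whose span contains $v$ either is not regular or installs its cell by the deadline of $v$.*

*Proof.* Each bound on a random quantity below fails with probability $O(1/L)$, by Markov's inequality unless stated otherwise.

*The anchor.* The number of $s\ge1$ with $y_s\ge v$ has mean at most $kL$, so it is at most $kL^2$. Let $H=10L^4$ and $Q=[v,ve^{H/k}]$. If $Q$ contains 1, it contains the anchor $y_0$. Otherwise the number of $y_s$ in $Q$ is Poisson with mean $H$. By Chebyshev's inequality it is at least $5L^4\ge(1+L^2)^2+1$, so $Q$ contains an anchor by A2. Hence the ladder covering $v$ is anchored in $Q$.

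*The index.* The expected number of ladders anchored in $Q$ is at most $H+1$. Whether a ladder is one of them is determined when it starts. By Lemma 4(b), these ladders have $O(H)$ bad steps in expectation, and thus at most $HL$. By (5), at most $2H$ regular spans fit in $Q$. So the step covering $v$ has index at most $I=HL+2H+1=O(L^5)$. For such indices, $\eta^{-1}=O(L^{10})$.

*Acceptance.* All anchors above $v$ have appeared once $k$ elements below $v$ have arrived. This takes expected time $k/v$. Consider all steps with index at most $I$ and top above $v$, in ladders anchored in $Q$. By Lemma 4(a), their trials take total expected time
$$O(HI\,L^{50}k/v)=O(L^{59}k/v).$$
So the step covering $v$ accepts by time $t^*=L^{60}k/v$.

*Installation.* If this step is regular, then $v/\rho\le x\le v<p\le\rho v$. By (4),
$$g\le1+\big(R_{t^*}(\rho v)-R_{t^*}(v/\rho)\big)+2(\rho-1)R_{t^*}(\rho v).$$
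The right side has mean $O(L^{60})$. So $g\le L^{61}$ and $W=O(L^{91}k)$. After time $t^*$, every arrival below $v$ counts towards the wait, and $O(L^{91}k)$ such arrivals take expected time $O(L^{91}k/v)$. Hence the wait ends by time $t^*+L^{92}k/v\le L^{100}/(\epsilon v)$. □

### 4.4 Precision and Space Complexity

**Theorem 2.** *Let $\epsilon\le1/3$ and $\epsilon N\ge16$. LSR is deterministic, comparison-based and zero-error, and does not use $N$. Its average space is $L/\gamma+O(\epsilon^{-1}\ln L)$.*

*More precisely, in random order there is a random variable $Y\ge0$ with $EY=O(\epsilon^{-1}\ln L)$ such that, at every time $1/\epsilon<t\le N$, the number of stored elements is at most*
$$Y+\gamma^{-1}\min(L,\,2\ln\epsilon t).\tag{7}$$

*Proof.* Correctness was shown in Section 4.2. Up to time $1/\epsilon$, at most $1/\epsilon$ elements are stored. In view of Lemma 2, it suffices to prove (7). Put $\Lambda=\ln L\ge1$. Let $Z(V)$ count the split points that LS alone ever creates in $V$.

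*Ladders.* Let $Y_1$ be the sum of $(1-D/\gamma)_+$ over all steps, plus the number of splits of installed cells and their descendants. By (5) and Lemma 4, a step contributes $O(\eta)$ in expectation. By A1, $EY_1=O(k)$.

*Late intervals.* Use the grid points $e^{-i\gamma/2}$ in $[e^{-L},1]$, and the half-open intervals between them. A grid interval is *late* if installed spans do not cover it by the deadline of its lower endpoint.

The span of a step meets at most $2D/\gamma+2$ grid intervals. Each ladder has at most one final step. So, by Lemma 4(b) and A1, the spans of non-regular steps meet $O(k)$ grid intervals in expectation.

Consider any other late interval. By (5), each span meeting it contains one of its endpoints. So one endpoint lies in a regular span that was not installed by that endpoint's deadline. By Lemma 5, the expected number of such grid points is $O(L/\gamma)\cdot O(1/L)$. Hence the expected number of late intervals is $O(k)$.

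Let $Y_2=\sum_{G\text{ late}}(Z(G)+1)$. Lateness and $Z(G)$ may be dependent, so we truncate at $\theta=32\lceil\log_2L\rceil$:
$$Y_2\le(\theta+1)\,\#\{G\text{ late}\}+\sum_G(Z(G)-\theta)_+.$$
Lemma 3 gives $P(Z(G)\ge32j)\le2^{-j}$, so each term of the last sum has mean $O(1/L)$. Therefore $EY_2=O(k\Lambda)$.

*One phase.* For integers $m\ge0$ with $\ell_m:=L-m\Lambda>0$, put $t_m=N/L^m$ and $v_m=e^{-\ell_m}=1/(\epsilon t_m)$. Let $w_m$ be the least grid point that is at least $\min(1,L^{101}v_m)$. At a time $t\in(t_m/L,\,t_m]$, every stored element belongs to one of the following groups.

- The maximum, the $k$ smallest elements, the anchors, and one trial element per ladder. These number $O(k)$.
- Elements below $v_m$. These number at most $R_{t_m}(v_m)$.
- Rungs above $v_m$, and split points of non-base cells. The spans of these rungs are disjoint subsets of $[v_m,1)$, so this group has at most $\ell_m/\gamma+Y_1$ elements.
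- Endpoints of base cells in $[v_m,w_m]$. These number at most $Z([v_m,w_m])$.
- Endpoints of base cells above $w_m$. These number at most $2Y_2+2$.

To see the last bound, note that all grid intervals above $w_m$ are past their deadlines. So a surviving base cell lying above $w_m$ meets a late interval $G$, and $G$ meets at most $Z(G)+1$ base cells. At most one further base cell contains $w_m$.

The size at time $t$ is therefore at most $\ell_m/\gamma+Y_0+X_m$, where
$$Y_0=Y_1+2Y_2+O(k),\qquad X_m=R_{t_m}(v_m)+Z([v_m,w_m]).$$
The first term of $X_m$ is binomial with mean at most $1/\epsilon$. The interval in the second has log-length at most $102\Lambda$. The Chernoff bound and Lemma 3 give an absolute $c>0$ with
$$P(X_m>y\Lambda/\gamma)=O(e^{-cy})\qquad(y\ge0).\tag{8}$$

*All phases.* In phase $m$ we have $\ell_m\le\ln\epsilon t+\Lambda$, and hence $\ell_m\le2\ln\epsilon t+2\Lambda-\ell_m$. Also $\ell_m=L-m\Lambda$. So (7) holds with
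$$Y=Y_0+\frac{2\Lambda}\gamma+\sum_m\Big(X_m-\frac{\min(m\Lambda,\ell_m)}\gamma\Big)_+.$$
The integer part of $\min(m,\ell_m/\Lambda)$ takes each value at most twice. By (8), the sum has mean $O(\Lambda/\gamma)$. □

### 4.5 Retaining a Worst-Case Space Bound

As in [1, Remark 1], we switch to another method when the sketch becomes too large. We must also switch back, since otherwise an early unlucky event would spoil the leading constant.

Let $A$ be a one-scan comparison-based sketch that needs no bound on the stream length and has the following properties.

- It estimates $R$ by a nondecreasing, right-continuous step function $\hat R$ that starts at 0 and jumps only at stored elements.
- For each fixed stream and $v$, we have $|\hat R(v)-R(v)|\le\epsilon R(v)/2$ with probability at least $1-\delta/2$.
- For $\ell\ge4$, it holds at most $F(\ell)$ elements during the first $e^\ell/\epsilon$ arrivals, where $F(\ell)/\ell$ is nondecreasing and at least $1/\epsilon$.

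**Theorem 3.** *Given such an $A$, there is a sketch that answers each RE query on each stream with confidence $1-\delta$, has worst-case space $O(F(2L))$, and has average space at most $L/\gamma+O(\epsilon^{-1}\ln L)$. The constants do not depend on $A$ or $\delta$.*

*Proof.* Divide time into epochs $j=2,3,\dots$, where epoch $j$ ends at $T_j=\lfloor\exp(2^j)/\epsilon\rfloor$. Let $K\ge2$ be a large constant. Run a copy of LSR. If it holds more than $KF(2^j)$ elements during epoch $j$, freeze it and send the rest of the epoch to $A$. Start a fresh copy in the next epoch. One instance of $A$ serves all epochs.

*Precision.* Give $A$ the floor $\lambda=\lceil\hat R/(1+\epsilon/2)\rceil$. Where $\hat R$ is accurate, $0\le R-\lambda\le(\rho-1)\lambda/2$. If $R>\lambda$, then $R+1-\lambda\le2(R-\lambda)\le(\rho-1)\lambda$. So this floor is sound there. Answer queries from the sum of all floors. The input of $A$ does not depend on its coins, so Lemma 1 gives confidence $1-\delta$.

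*Worst case.* An arrival adds at most one element to a copy, and $F(2^{j+1})\ge2F(2^j)$. So the space through epoch $j$ is $O(F(2^j))$. The epoch containing $N$ has $2^j\le2L$.

*Average.* Each copy sees a fresh random stream. If it freezes in epoch $j$, within the horizon used in Theorem 2, then (7) and $2^{j+1}/\gamma\le F(2^j)$ imply
$$Y>(K-1)F(2^j).\tag{9}$$
With horizon $T_j$, Markov's inequality bounds the probability of this by $O(j2^{-j}/K)$. For large $K$, a copy ever freezes with probability at most $1/2$. So the expected number of copies is at most 2.

Now use horizon $N$, and let $Y^*$ be the sum of the variables $Y$ of all copies started. Then $EY^*=O(\epsilon^{-1}\ln L)$. If the last freeze up to time $N$ occurs in epoch $j$, then the frozen copies and $A$ hold $O(KF(2^j))$ elements. This is $O(Y^*)$ by (9). The running copy holds at most $L/\gamma+Y^*+1/\epsilon$. □

The sketch of [9] estimates ranks by summing weights of stored elements, so it qualifies and gives worst-case space (1). The deterministic sketch of [5], run with precision $\epsilon/4$, qualifies through $\hat R(v)=\max\{r:\text{the answer to }r\text{ is}\le v\}$, with $\max\emptyset=0$. It gives worst-case space $O(L^3/\epsilon)$ with $\delta=0$.

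**Remark 1.** Algorithm MR of [1] can also serve as $A$, for $\delta\le1/2$. Its level $i$ represents batches of size at most $2^i$ by random members, weighted by batch size. Let $\sigma_i(v)$ be the weight at or below $v$. With $O(n_0)$ elements per level, we can find the least $i$ with $\sigma_i(v)\le2^{i+1}n_0$. Output $\sigma_0(v)=R(v)$ if $i=0$, and $\max(\sigma_i(v),2^in_0)$ otherwise. This estimate is nondecreasing.

Take $n_0=\Theta(\epsilon^{-2}\log\frac1\delta)$, and sum the Chernoff bounds $2\exp(-\epsilon^2R(v)/(12\cdot2^i))$ over the levels with $2^in_0\le2R(v)$. With probability at least $1-\delta/2$, all these levels have relative error at most $\epsilon/2$. A chosen level $i\ge1$ is then among them, and $2^in_0<\sigma_{i-1}(v)$, so the output is accurate. The resulting worst case is $O(\epsilon^{-2}L\log\frac1\delta)$, which is that of MRC when $N\ge\epsilon^{-3}$.

## 5 Optimality of the Space Bound

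Lemma 2 shows that the leading term of Theorem 2 is exact. We now treat the second term. Fix a zero-error comparison-based algorithm. It may be randomized and may use unlimited memory for counters. Let $S_t$ be the set of elements it holds at time $t$.

### 5.1 What Correctness Forces

Write $n_t(y,z)$ for the number of the first $t$ elements in $(y,z)$. Put $\kappa=2/(\rho-1)=1/\epsilon-1$.

**Lemma 6.** *Let $t\le t'$, and let $a<b$ be consecutive in $S_{t'}$. Let $a^-$ be the largest element of $S_t\cup\{-\infty\}$ that is $\le a$. Let $b^+$ be the smallest element of $S_t\cup\{+\infty\}$ that is $\ge b$. Then*
$$n_t(a^-,a)+n_t(b,b^+)\le\rho\,(R_{t'}(a)+\kappa)-(R_{t'}(b)+\kappa).$$

*Proof.* Fix the coins. If $a\notin S_t$, then $a$ arrives after time $t$ and lies in a gap of $S_t$. Those of the first $t$ elements that lie in this gap have all been discarded by time $t$. Move them, preserving their order, to just above $a$. If $b\notin S_t$ and its gap has not been treated, likewise move the elements of that gap to just below $b$.

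The relative order of the first $t$ elements is unchanged, and no moved element is compared after time $t$. So the algorithm behaves identically. The new ranks at time $t'$ are
$$R'(a)=R_{t'}(a)-n_t(a^-,a),\qquad R'(b)=R_{t'}(b)+n_t(b,b^+).$$
Let $r=\lfloor R'(a)/(1-\epsilon)\rfloor+1$. If $r\le t'$, the answer to query $r$ must be at least $b$, so $R'(b)\le(1+\epsilon)r$. If $r>t'$, this inequality is trivial. Hence $R'(b)\le\rho R'(a)+2$. The claim follows because $(\rho-1)\kappa=2$. □

Put $\phi_t(v)=\gamma^{-1}\ln(R_t(v)+\kappa)$. The *deficiency* of a gap $(a,b)$ between consecutive elements of $S_t$ is $1-(\phi_t(b)-\phi_t(a))$. It is nonnegative, by Lemma 6 with $t=t'$.

The set $S_t$ contains the minimum and an element of rank at least $t/\rho$. Telescoping therefore gives
$$\text{total deficiency at time }t\ \le\ \Delta_t:=|S_t|-\gamma^{-1}\ln\epsilon t.\tag{10}$$

### 5.2 The Lower Bound

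We show that gaps of very small deficiency can be created only by tolerating large deficiency nearby for a long time.

**Theorem 4.** *There are absolute constants $c>0$ and $L_0$ with the following property. For every $\epsilon\le1/3$, every zero-error comparison-based algorithm and every integer $L\ge L_0$, there is an integer $j\in[L/4,L]$ such that, in random order, at time $t=\lceil e^j/\epsilon\rceil$,*
$$E|S_t|\ge\mathrm{OPT}(t)+c\,\epsilon^{-1}\ln L.$$

*Proof.* Call $t_j=\lceil e^j/\epsilon\rceil$ *checkpoint $j$*. By Lemma 2, it suffices to find $j\in[L/4,L]$ with $E\Delta_{t_j}=\Omega(\epsilon^{-1}\ln L)$. We may therefore assume $E\Delta_{t_L}\le\epsilon^{-1}\ln L$. Set
$$J=\lfloor\tfrac15\ln L\rfloor,\qquad h=\lfloor J/10\rfloor,\qquad\theta=e^{-J/4},\qquad\eta=L^{-1/2}\le\theta.$$
Measure distance by $d(y,z)=\gamma^{-1}|\ln(z/y)|$. All $o(1)$ terms refer to $L\to\infty$ and are uniform in $\epsilon$.

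A *site* is a point $v=\rho^{-21i}$, for an integer $i$, with $T:=-\ln v\in[L/4,L/2]$. Its *window* is $[\rho^{-10}v,\rho^{10}v]$, and its starting checkpoint is $j_0=\lceil T\rceil+J$. There are $\Theta(L/\epsilon)$ sites. Their windows are disjoint, and each has length $\Theta(\epsilon v)$.

*Step 1: counts follow lengths.* At checkpoint $j$, write $t=t_j$ and $\mu=\epsilon tv=\Theta(e^{j-T})$. Call the site *typical* if, at every checkpoint $j\ge j_0$ and for all $y<z$ in its window,
$$|R_t(v)-tv|\le\mu^{-1/4}tv,\qquad|n_t(y,z)-t(z-y)|\le\mu^{3/4}.$$
By Chebyshev's inequality, the first condition fails at a given checkpoint with probability at most $\mu^{-1/2}$.

For the second, cut the window into $O(\mu^{1/4})$ pieces of expected count at most $\mu^{3/4}/4$. The count in each initial union of pieces has variance $O(\mu)$. So all these counts are within $\mu^{3/4}/4$ of their means, except with probability $O(\mu^{-1/4})$. This implies the second condition. Summing over $j$, the site is typical with probability $1-O(\theta)$.

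At a typical site, $R_t(y)+\kappa=ty(1+O(\mu^{-1/4}))$ throughout the window. Hence
$$\frac{R_t(z)-R_t(y)}{R_t(y)+\kappa}=\frac{z-y}y+O(\epsilon\mu^{-1/4}),$$
and so
$$\phi_t(z)-\phi_t(y)=d(y,z)+O(\mu^{-1/4}).\tag{11}$$
The error is $O(\theta)$ for all $j\ge j_0$, and it is $o(\eta)$ for $j=L$.

The minimum lies below the window, and the largest stored element lies above it. Since deficiencies are nonnegative, every subinterval of the window of $d$-length $1.1$ contains a stored element, at every checkpoint $j\ge j_0$.

*Step 2: most sites are useful.* An element is *early* for a site if it arrives by checkpoint $j_0+h$. A typical site is *useful* if both of the following hold:

- every gap of $S_{t_L}$ inside its window has deficiency at most $\eta$;
- no two early elements in its window have distance in $[1-2\eta,1+2\eta]$.

By (10), the expected number of gaps of $S_{t_L}$ with deficiency above $\eta$ is at most $\epsilon^{-1}\sqrt L\ln L=o(L/\epsilon)$. The expected number of forbidden early pairs at one site is $O(e^{2(J+h)}\eta)=O(L^{0.44-0.5})=o(1)$. So the expected number of useful sites is $\Omega(L/\epsilon)$.

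Fix a useful site, and take the first four elements of $S_{t_L}$ above $v$. By (11), their consecutive distances lie in $[1-2\eta,1+2\eta]$. So one of the middle two, say $x$, is not early. Let $x^-$ and $x^+$ be its neighbors in $S_{t_L}$. All stored elements used below are within distance 7 of $v$, by the last sentence of Step 1.

Let $(y,z)$ be $(x^-,x)$ or $(x,x^+)$. Call it *clear* at a checkpoint if no stored element lies strictly inside it. Both intervals are clear at checkpoint $L$.

*Step 3: a clear interval must be prepared in advance.* Suppose $(y,z)$ is clear at checkpoint $j'$, and let $\max(j_0,j'-2h)\le j\le j'$. We claim that $S_{t_j}$ contains elements $y'\le y$ and $z'\ge z$ with
$$d(y',y)\le1/10,\qquad d(z,z')\le1/10.$$

Let $a\le y$ and $b\ge z$ be consecutive in $S_{t_{j'}}$. By (11),
$$1-2\eta\le d(y,z)\le d(a,b)\le1+O(\theta).$$
So $d(a,y)$, $d(z,b)$ and the deficiency $\xi$ of $(a,b)$ are all $O(\theta)$.

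Apply Lemma 6 with $t=t_j$ and $t'=t_{j'}$, and put $\mu=\epsilon t_jv$. Its right side equals
$$(R_{t'}(b)+\kappa)(\rho^\xi-1)=O(\theta\epsilon t'v)=O(\theta e^{2h}\mu)=o(\mu).$$
But a subinterval of the window of $d$-length $1/20$ contains $\Omega(\mu)$ of the first $t$ elements. Hence $d(a^-,a)$ and $d(b,b^+)$ are at most $1/20$. Taking $y'=a^-$ and $z'=b^+$ proves the claim.

*Step 4: preparation costs space.* For each of the two intervals, let $\tau$ be its first clear checkpoint at or after $j_0+h$.

Suppose first that one interval has $\tau\ge j_0+2h$. At each of the checkpoints $\tau-h,\dots,\tau-1$, the algorithm stores an element inside it, as well as the elements $y',z'$ of Step 3. So $[y',z']$ contains at least two gaps and has $\phi$-length at most $1.2+o(1)$. Their total deficiency is at least $1/2$.

Otherwise both intervals have $\tau<j_0+2h$. At each of the checkpoints $j_0,\dots,j_0+h-1$, Step 3 gives stored elements within distance $1/10$ of $x$ on both sides. They are distinct, because $x$ has not yet arrived. The gaps between them have total deficiency at least $0.8-o(1)\ge1/2$.

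In both cases the window contributes at least $h/2$ to the deficiency summed over checkpoints. The windows are disjoint, so (10) gives
$$\sum_{L/4\le j\le L}E\Delta_{t_j}=\Omega(hL/\epsilon).$$
Some term is therefore $\Omega(h/\epsilon)=\Omega(\epsilon^{-1}\ln L)$. □

## 6 Conclusions

On random-order streams, a deterministic sketch that is correct on every input needs only $1+o(1)$ times the off-line number of elements. Its expected excess is $O(\epsilon^{-1}\ln\ln\epsilon N)$, and every zero-error comparison-based sketch has an excess of this order for infinitely many $N$. The average bound is compatible with the published worst-case guarantees.

The results are theoretical. The constant in the second-order term of LSR is large, so LS is the natural candidate for implementation. We have not determined the best second-order constant, or whether a small failure probability permits a smaller second-order term.

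## References

[1] Y. Zhang, X. Lin, J. Xu, F. Korn, and W. Wang. Space-efficient relative error order sketch over data streams. In *ICDE*, 2006.

[2] M. Greenwald and S. Khanna. Space-efficient online computation of quantile summaries. In *SIGMOD*, 2001.

[3] G. Cormode, F. Korn, S. Muthukrishnan, and D. Srivastava. Effective computation of biased quantiles over data streams. In *ICDE*, 2005.

[4] A. Gupta and F. Zane. Counting inversions in lists. In *SODA*, 2003.

[5] Q. Zhang and W. Wang. An efficient algorithm for approximate biased quantile computation in data streams. In *CIKM*, 2007.

[6] G. Cormode and P. Veselý. A tight lower bound for comparison-based quantile summaries. In *PODS*, 2020.

[7] G. Cormode, Z. Karnin, E. Liberty, J. Thaler, and P. Veselý. Relative error streaming quantiles. *Journal of the ACM*, 2023.

[8] E. Gribelyuk, P. Sawettamalya, H. Wu, and H. Yu. Near-optimal relative error streaming quantile estimation via elastic compactors. In *SODA*, 2025.

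[9] T. Domes and P. Veselý. Almost optimal relative error streaming quantiles with full mergeability. arXiv:2610.18347, 2026.

[10] T. Domes and P. Veselý. Relative error streaming quantiles with seamless mergeability via adaptive compactors. arXiv:2511.17396, 2025.

[11] S. Guha and A. McGregor. Stream order and order statistics: Quantile estimation in random-order streams. *SIAM Journal on Computing*, 2009.

[12] L. Wang, G. Luo, K. Yi, and G. Cormode. Quantiles over data streams: An experimental study. In *SIGMOD*, 2013.

[13] W. Dziubdziela and B. Kopociński. Limiting properties of the k-th record values. *Zastosowania Matematyki*, 1976.
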